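# How Many Voters Llull and Copeland Voting Need to Resist Constructive Candidate Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In constructive candidate control, the chair of an election adds, deletes, or partitions candidates so that a chosen candidate wins. Faliszewski, Hemaspaandra, Hemaspaandra, and Rothe determined which of these problems are NP-hard for Copeland$^\alpha$, where the rational number $\alpha\in[0,1]$ is the value of a head-to-head tie. Their proofs need unboundedly many voters when votes are linear orders, and they left the bounded case open. Later work covered adding candidates with 20 voters and deleting candidates with 26, for all $\alpha$.

We classify all seven types of constructive candidate control as NP-complete or polynomial-time solvable, for every fixed number $n$ of voters with linear orders, every rational $\alpha\in[0,1]$, and both the unique-winner and the nonunique-winner model.

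- Deleting candidates and the four types of candidate partition are NP-complete for $n\ge2$ if $\alpha<1$, and for $n\ge3$ in Llull's system ($\alpha=1$).
- Adding a limited number of candidates is NP-complete for $n\ge3$.
- Adding an unlimited number is NP-complete if $0<\alpha<1$ and $n\ge4$ is even.

All other cases are in P, so none of these bounds can be lowered unless P = NP.

## 1 Introduction

### 1.1 Background: Control in Llull's and Copeland's Systems

A Copeland$^\alpha$ election compares each pair of candidates by majority vote. A victory is worth one point, a tie is worth $\alpha$ points, and the candidates with the most points win. Copeland's system is the case $\alpha=\frac12$, and Llull's is the case $\alpha=1$.

Bartholdi, Tovey, and Trick [BTT92] proposed computational hardness as a defense against a chair who tampers with the structure of an election. Hemaspaandra, Hemaspaandra, and Rothe [HHR07] added destructive goals and the tie-handling rules for two-stage elections. The main control theorem of Faliszewski et al. [FHHR08, Theorem 4.1] classifies all 22 standard control types for Copeland$^\alpha$. It shows in particular that every constructive type is NP-hard, except for adding an unlimited number of candidates when $\alpha\in\{0,1\}$.

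### 1.2 Elections with Few Voters

The candidate-control reductions of [FHHR08] specify a majority graph and realize it by McGarvey's construction [McG53]. They therefore say nothing about a small committee that ranks many options. In such a committee, voter control can be solved by exhaustive search, so any resistance must come from candidate control. Faliszewski et al. observe that two voters suffice if preferences may be intransitive, and they leave open the case of boundedly many linear orders [FHHR08, Section 4.3].

The closest earlier results concern adding a limited number of candidates and deleting candidates. Betzler and Uhlmann [BU09] proved these problems hard with a constant number of voters for $\alpha\in\{0,1\}$. Chen, Faliszewski, Niedermeier, and Talmon [CFNT17] covered every $\alpha$, with 20 voters for adding and 26 for deleting. We know of no earlier hardness result for these problems with four or fewer linear orders. Nor do we know of one for partition or unlimited adding with any constant number.

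Bachmeier et al. [BBG+19] studied the majority graphs that few voters can induce. For Kemeny's rule, hardness with three voters was established only recently [Pet26, Mad26].

### 1.3 Outline of the Results

Theorem 3.1 refines the control theorem of [FHHR08] to each fixed number of voters. Every candidate-control resistance in that theorem already holds with two, three, or four voters, and we determine which number is needed.

For three and four voters we use one construction, based on numerical three-dimensional matching. Each of three voters encodes one coordinate.

For two voters the majority relation is a partial order of dimension at most two [DM41], and adding and deleting behave differently. Adding candidates is solved by a totally unimodular linear program. Deleting candidates, for $\alpha<1$, can express a path interdiction problem. Our hardness proof for that problem adapts a gadget, consisting of three parallel paths with shortcuts, that Fluschnik, Hermelin, Nichterlein, and Niedermeier used for planar length-bounded cuts [FHNN15, Theorem 3]; see also [PS13]. The covering problem that arises along the way resembles partial interval multicover, which was recently shown NP-hard [ZRZ+26, AMPR26]. Our proofs do not rely on these results.

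For partition we follow an idea of [FHHR08]: build a first-stage election that can absorb only $k$ candidates, so that partitioning simulates deleting. We give new gadgets that do this without increasing the number of voters.

### 1.4 Organization

Section 2 contains the definitions. Section 3 states the classification and proves it, starting with the algorithms. Section 4 lists open problems.

## 2 Preliminaries

### 2.1 Elections

An election has a finite candidate set and $n$ voters, each with a strict linear order over the candidates. Candidate $c$ *defeats* $d$ if more than half of the voters prefer $c$ to $d$. When the voters are understood, we identify a candidate set $A$ with the election restricted to $A$.

Let $w_A(c)$ be the number of members of $A$ that $c$ defeats, and let $\ell_A(c)$ be the number that defeat $c$. We omit the subscript when it is clear. The Copeland$^\alpha$ score of $c$ is
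$$\alpha(\|A\|-1)+\sigma(c),\qquad\text{where }\sigma(c)=(1-\alpha)\,w(c)-\alpha\,\ell(c).$$
The winners are thus the candidates that maximize $\sigma$. If $n$ is odd or $\alpha=1$, they are the candidates with the fewest losses. An empty election has no winner.

To treat both winner models together, we say that $p$ *0-wins* if $p$ is a winner, and that $p$ *1-wins* if $p$ is the only winner. The letter $\eta\in\{0,1\}$ denotes the model.

**Observation 2.1.** *Adding two voters with opposite lists changes no head-to-head result. Hence a candidate-control problem that is NP-hard with $n$ voters is NP-hard with $n+2$ voters.*

**Lemma 2.2.** *With two voters, the defeat relation is transitive, and a candidate outscores everyone it defeats. If $\alpha=1$, the winners are the undefeated candidates. If $\alpha<1$, they are the candidates that maximize $w$.*

**Proof.** Defeats are unanimous, hence transitive. So if $c$ defeats $d$, then $w(c)>w(d)$ and $\ell(c)<\ell(d)$. It follows that all maximizers of $\sigma$ and all maximizers of $w$ are undefeated. On undefeated candidates, $\sigma=(1-\alpha)w$. ❑

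For two-voter elections $A$ and $A'$ on disjoint candidate sets we use two standard operations (cf. [BBG+19]). Both preserve each voter's order within $A$ and within $A'$.

- In $A+A'$, one voter ranks $A$ above $A'$ and the other ranks $A'$ above $A$. All contests between the two sets are tied.
- In $A\rhd A'$, both voters rank $A$ above $A'$.

We write $I_s$ for $s$ pairwise tied candidates. A *chain* is a set of candidates that all voters rank in the same way.

For $n\in\{3,4\}$, the election $\mathrm{Cyc}(s_1,\dots,s_n)$ consists of chains $B_1,\dots,B_n$ of sizes $s_1,\dots,s_n$. Voter $i$ ranks $B_i>B_{i+1}>\dots>B_{i-1}$, with indices taken modulo $n$. Each member of $B_i$ defeats each member of $B_{i+1}$. For $n=4$, the members of $B_i$ tie with those of $B_{i+2}$.

### 2.2 Control Problems

The following problems are those of [FHHR08]. The number $\alpha$, the number $n$ of voters, and the model $\eta$ are fixed.

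**Name:** CCAC and CCAC$_{\rm u}$ (adding candidates).
**Given:** Disjoint sets $C$ of registered candidates and $D$ of spoilers, $n$ lists over $C\cup D$, a candidate $p\in C$, and, for CCAC, an integer $k\ge0$.
**Question:** Does $p$ $\eta$-win $C\cup S$ for some $S\subseteq D$? For CCAC we require $\|S\|\le k$.

**Name:** CCDC (deleting candidates).
**Given:** A set $C$, $n$ lists over $C$, a candidate $p\in C$, and an integer $k\ge0$.
**Question:** Does $p$ $\eta$-win $C-\Delta$ for some $\Delta\subseteq C-\{p\}$ with $\|\Delta\|\le k$?

Under the rule TP (ties promote), all winners of a first-stage election *survive* it. Under TE (ties eliminate), only a unique winner survives.

**Name:** CCPC-TP, CCPC-TE, CCRPC-TP, and CCRPC-TE (partition and run-off partition of candidates).
**Given:** A set $C$, $n$ lists over $C$, and a candidate $p\in C$.
**Question:** Is there a partition $(C_1,C_2)$ of $C$ such that $p$ $\eta$-wins the final election? For PC, the finalists are the survivors of $C_1$ and all of $C_2$. For RPC, they are the survivors of $C_1$ and the survivors of $C_2$.

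We speak of *resistance* when a problem is NP-hard. Among the cases in P we do not distinguish immunity from vulnerability.

### 2.3 NP-Complete Problems

We reduce from Vertex Cover and from the following problem, which is NP-complete even with numbers in unary [GJ79].

**Name:** N3DM (numerical three-dimensional matching).
**Given:** Positive integers $k$ and $T$, and three lists $(a_{i1},\dots,a_{ik})$, $i\in\{1,2,3\}$, of integers between $1$ and $T$. The $3k$ entries sum to $kT$, and all numbers are in unary.
**Question:** Can the lists be reordered so that $a_{1j}+a_{2j}+a_{3j}=T$ for every $j$?

## 3 Control with a Fixed Number of Voters

The main result is the following classification.

**Theorem 3.1.** *Fix a rational $\alpha\in[0,1]$, an integer $n\ge1$, and either winner model. For Copeland$^\alpha$ elections with exactly $n$ voters with linear orders, each constructive candidate-control problem is NP-complete if $n$ satisfies the condition in Table 1, and is in P otherwise.*

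| Control type | $\alpha=0$ | $0<\alpha<1$ | $\alpha=1$ |
|---|---|---|---|
| CCAC$_{\rm u}$ | never | $n\ge4$ and $n$ even | never |
| CCAC | $n\ge3$ | $n\ge3$ | $n\ge3$ |
| CCDC | $n\ge2$ | $n\ge2$ | $n\ge3$ |
| CCPC-TP, CCPC-TE | $n\ge2$ | $n\ge2$ | $n\ge3$ |
| CCRPC-TP, CCRPC-TE | $n\ge2$ | $n\ge2$ | $n\ge3$ |

*Table 1: The numbers of voters for which control is NP-complete.*

The other fifteen standard types are in P for every fixed $n$. For destructive candidate control this follows from [FHHR08, Theorem 4.1]. For voter control, where $n$ includes any addable voters, exhaustive search suffices.

All problems in the table are clearly in NP. Section 3.1 gives the algorithms, Sections 3.2–3.5 give the reductions, and Section 3.6 combines them.

### 3.1 Polynomial-Time Cases

**Theorem 3.2.** *In both winner models, all seven problems are in P if $n=2$ and $\alpha=1$, and also if $n=1$ and $\alpha$ is arbitrary.*

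**Proof.** With one voter there are no ties, and duplicating the voter changes no result. So it suffices to treat $n=2$ and $\alpha=1$.

Let $O_0$ be the set of candidates that defeat $p$. Let $O_1\supseteq O_0$ be the set of candidates other than $p$ that $p$ does not defeat. By Lemma 2.2, $p$ $\eta$-wins a set $A\ni p$ if and only if $A\cap O_\eta=\emptyset$. By transitivity, both sets are *upward closed*: whoever defeats a member is a member.

Adding candidates therefore never helps, and deleting succeeds if and only if $\|O_\eta\|\le k$.

Consider partition under TP. If $O_\eta$ is nonempty, it contains a candidate that is undefeated in $C$. This candidate reaches every final, so control fails. If $O_\eta$ is empty, the partition $(\emptyset,C)$ succeeds.

Now consider TE, and let $C^*$ denote the part that does not contain $p$.

- For RPC, $p$ survives if and only if $O_1\subseteq C^*$. Put $O=O_1$.
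- For PC, we may assume $O_\eta\neq\emptyset$. If $p\in C_1$ survives, then $O_\eta\subseteq O_1\subseteq C_2$, and control fails. So success requires $C^*=C_1\supseteq O_\eta$. Put $O=O_\eta$.

In both cases, a choice $O\subseteq C^*\subseteq C-\{p\}$ succeeds if and only if no member of $O_\eta$ survives $C^*$.

Suppose that some such $C^*$ succeeds but $O$ does not. Then some $u\in O_\eta$ defeats all other members of $O$. Since $u$ does not survive $C^*$, it fails to defeat some $c\in C^*-O$. By upward closure, $c$ does not defeat $u$. So $O\cup\{c\}$ has no unique winner, and it succeeds. It therefore suffices to test $O$ and all sets $O\cup\{c\}$ with $c\ne p$. ❑

**Theorem 3.3.** *For $n=2$ and $\alpha<1$, CCAC and CCAC$_{\rm u}$ are in P in both winner models.*

**Proof.** We use Lemma 2.2 throughout. If a registered candidate defeats $p$, reject. Let $D'$ be the set of spoilers that $p$ defeats. Dropping any other spoiler from a solution leaves $w(p)$ unchanged and gives nobody an extra win. So we need only consider sets $S\subseteq D'$.

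Candidates that $p$ defeats always score less than $p$. For a registered candidate $c$ tied with $p$, let $N_c$ be the set of members of $D'$ that $c$ does not defeat. Then $p$ $\eta$-wins $C\cup S$ if and only if
$$\|S\cap N_c\|\ \ge\ w_C(c)-w_C(p)+\eta\qquad\text{for every such }c.$$
One voter ranks $c$ above $p$, and hence above all of $D'$. So $N_c$ is an initial segment of the other voter's order on $D'$. The sets $N_c$ thus fall into two families, each nested under inclusion.

The incidence matrix of a union of two laminar families is totally unimodular [Sch03, Theorem 41.11]. Linear programming with variables in $[0,1]$ therefore finds a smallest feasible $S$, or shows that none exists, in polynomial time. ❑

### 3.2 Constructing Elections with Three or Four Voters

Fix an N3DM instance. The set of *rivals* is
$$X=\{x_{i,t} : i\in\{1,2,3\},\ 1\le t\le T+k\}.$$
The *demand* of a rival is $d(x_{i,t})=\|\{j : a_{ij}\ge t\}\|$.

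Let $Y$ contain $\|X\|+k$ copies of each triple $y=(y_1,y_2,y_3)$ of nonnegative integers with sum $T$. We say that $y$ *covers* $x_{i,t}$ if $y_i\ge t$. For $S\subseteq Y$, let $\mathrm{cov}_S(x)$ be the number of members of $S$ that cover $x$. The $3k$ rivals with $t>T$ have demand zero and are covered by nobody.

**Lemma 3.4.** *The following are equivalent.*

1. *The N3DM instance is a yes-instance.*
2. *Some $S\subseteq Y$ with $\|S\|=k$ has $\mathrm{cov}_S(x)=d(x)$ for all $x\in X$.*
3. *Some $S\subseteq Y$ with $\|S\|\le k$ has $\mathrm{cov}_S(x)\ge d(x)$ for all $x\in X$.*
4. *Some $S\subseteq Y$ with $\|S\|=k$ has $\mathrm{cov}_S(x)\le d(x)$ for all $x\in X$.*

**Proof.** Statement 2 says that, for each $i$, the $i$th coordinates of the members of $S$ form the same multiset as the $i$th list. So it is equivalent to statement 1. Moreover, $\sum_x\mathrm{cov}_S(x)=T\|S\|$ and $\sum_x d(x)=kT$. Hence all inequalities in statements 3 and 4 must be equalities. ❑

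**Construction 3.5.** The distinguished candidate $p$ is placed like an additional rival.

- In the *adding version*, $p=x_{1,T+k+1}$, which nobody covers.
- In the *deleting version*, $p=x_{1,0}$, which all of $Y$ covers.

Let $X^+=X\cup\{p\}$. Let $X_i$ consist of the members of $X^+$ with first index $i$, and put $X_{12}=X_1\cup X_2$.

Each $x\in X^+$ has its own set $U_x$ of dummies, whose size will be chosen later. Let $U_{12}$ and $U_3$ be the unions of these sets over $X_{12}$ and over $X_3$, and let $U=U_{12}\cup U_3$. Put $m=\|X^+\cup Y\cup U\|$. The remaining candidates form $Z=\mathrm{Cyc}(2m+1,\dots,2m+1)$, with $n\in\{3,4\}$ chains. Each voter orders $Z$ as in that election.

The list $\Lambda_i$ contains $X_i$ in order of decreasing $t$. It also contains $Y$, with each $y$ inserted so that it precedes exactly those members of $X_i$ that it covers. The list $X_i^\uparrow$ contains $X_i$ in order of increasing $t$. Unspecified orders are arbitrary. Start with
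$$
\begin{aligned}
v_1:&\quad X_3>Z>\Lambda_1>X_2^\uparrow,\\
v_2:&\quad \Lambda_2>X_1^\uparrow>X_3^\uparrow>Z,\\
v_3:&\quad p>X_{12}-\{p\}>Z>\Lambda_3.
\end{aligned}
$$
For $x\in X_{12}$, insert $U_x$ immediately before $x$ in $v_1$ and $v_2$, and at the end of $v_3$. For $x\in X_3$, insert $U_x$ immediately before $x$ in $v_2$ and $v_3$, and at the end of $v_1$.

Let $\succ$ be the order on $X^+$ that lists $X_{12}$ as $v_3$ does and then $X_3$ as $v_1$ does. Its first element is $p$. Let $\mathrm{rk}(x)\le\|X\|$ be the number of predecessors of $x$ in $\succ$.

**Lemma 3.6.** *Among the voters $v_1,v_2,v_3$, the following holds for every $x\in X^+$.*

1. *A candidate $y\in Y$ beats $x$ by 2:1 if it covers $x$, and loses by 1:2 otherwise.*
2. *Within $X^+$, every contest ends 2:1 in agreement with $\succ$.*
3. *A member of $U_x$ beats $x$ by 2:1 and loses to every other member of $X^+$. If $x\in X_{12}$, these losses are by 1:2.*
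4. *Every member of $Z$ loses to $x$ by 1:2 and beats every member of $Y\cup U$.*

**Proof.** If $x\in X_i$, the two voters other than $v_i$ disagree about $x$ and $y$, so $\Lambda_i$ decides. This gives part 1.

Voters $v_1$ and $v_2$ have opposite orders on $X_{12}$, and $v_2$ and $v_3$ have opposite orders on $X_3$. Exactly $v_2$ and $v_3$ rank $X_{12}$ above $X_3$. This gives part 2.

A dummy $u\in U_x$ precedes $x$ in two lists and follows all of $X^+$ in the third. If $x\in X_{12}$, then $v_1$ and $v_2$ disagree about $u$ and each other member of $X^+$. If $x\in X_3$, then $v_2$ and $v_3$ disagree about $u$ and each other member of $X_3$, and both rank $X_{12}$ above $u$. This gives part 3.

Only $v_1$ ranks $Z$ above $X_{12}$, and only $v_3$ ranks $Z$ above $X_3$. Both rank $Z$ above $Y\cup U$. This gives part 4. ❑

A fourth voter cannot reverse any of these results. It turns a 2:1 result into a tie exactly when it sides with the minority. We use three choices of fourth voter, where a left arrow denotes the reverse of $\succ$:
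$$
\begin{aligned}
v_4^{a}:&\quad Z>Y>U>X^+\quad(X^+\text{ in the order }\succ),\\
v_4^{b}:&\quad \overleftarrow{X^+}>Z>Y>U,\\
v_4^{c}:&\quad U_{12}>\overleftarrow{X_3}>Y>\overleftarrow{X_{12}}>Z>U_3.
\end{aligned}
$$
For $S\subseteq Y$, write $E(S)=X^+\cup U\cup Z\cup S$.

**Lemma 3.7.**

1. *With three voters, or with the fourth voter $v_4^a$, each $x\in X^+$ has exactly $\mathrm{rk}(x)+\|U_x\|+\mathrm{cov}_S(x)$ losses in $E(S)$. This is fewer than any candidate outside $X^+$ has.*
2. *With any fourth voter and $\alpha<1$, every $c\notin X^+$ has $\sigma(c)<(1-\alpha)(\|Z\|-m)$ in $E(S)$.*

**Proof.** In part 1, Lemma 3.6 shows that $x$ is defeated exactly by its predecessors in $\succ$, by $U_x$, and by the members of $S$ that cover it. These are at most $m$ candidates. Every candidate outside $X^+$ loses to a whole chain of $Z$, which has $2m+1$ members.

In part 2, $c$ defeats no member of some chain of $Z$. So $w(c)\le\|Z\|-(2m+1)+m$. ❑

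All dummy sets below have polynomial size, so the elections can be built in polynomial time.

### 3.3 Adding and Deleting Candidates with Three or Four Voters

**Theorem 3.8.** *For every rational $\alpha\in[0,1]$ and $n\in\{3,4\}$, CCAC is NP-hard in both winner models.*

**Proof.** Use the adding version of Construction 3.5, with spoiler set $Y$ and limit $k$.

First let $n=3$, or let $n=4$ and $\alpha=1$ with fourth voter $v_4^a$. Choose
$$\|U_p\|=\|X\|+k,\qquad \|U_x\|=\|U_p\|-\mathrm{rk}(x)-d(x)+\eta\quad(x\in X).$$
By Lemma 3.7, only members of $X^+$ can win $E(S)$, and $\ell(x)-\ell(p)=\mathrm{cov}_S(x)-d(x)+\eta$.

Now let $n=4$ and $\alpha<1$. Use $v_4^b$, and choose $\|U_p\|=k$ and $\|U_x\|=k-d(x)+\eta$. Each $x\in X^+$ ties with the rest of $X^+$, with $U_x$, and with the members of $S$ that cover it. It defeats everyone else. Hence
$$\sigma(p)-\sigma(x)=(1-\alpha)\bigl(\mathrm{cov}_S(x)-d(x)+\eta\bigr).$$
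Also $\sigma(p)\ge(1-\alpha)\|Z\|$, so $p$ outscores all candidates outside $X^+$.

In either case, $p$ $\eta$-wins $E(S)$ if and only if $\mathrm{cov}_S(x)\ge d(x)$ for all $x\in X$. Lemma 3.4 completes the proof. ❑

When $0<\alpha<1$, the rivals in $X_3$ can enforce the limit $k$ themselves.

**Theorem 3.9.** *For every rational $\alpha$ with $0<\alpha<1$ and $n=4$, CCAC$_{\rm u}$ is NP-hard in both winner models.*

**Proof.** Use the adding version with spoiler set $Y$ and fourth voter $v_4^c$. Lemma 3.6 gives the following results in $E(S)$.

- A candidate $x\in X_{12}$ defeats exactly $Z\cup U_3$. It loses exactly to $U_x$ and to the members of $S$ that cover it.
- A candidate $x\in X_3$ is undefeated. It defeats exactly $Z$, $U_3-U_x$, and the members of $S$ that do not cover it.

Write $\alpha=b_1/b_2$ with integers $0<b_1<b_2$, and choose
$$\|U_p\|=(b_2-b_1)k,\qquad
\|U_x\|=\begin{cases}(b_2-b_1)k-d(x)+\eta&\text{if }x\in X_{12}-\{p\},\\ (b_1+1)k-d(x)+\eta&\text{if }x\in X_3.\end{cases}$$
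Then $\alpha\|U_p\|=(1-\alpha)b_1k$ and $b_1k\le\|U_3\|$. So $\sigma(p)\ge(1-\alpha)\|Z\|$, and $p$ outscores all candidates outside $X^+$. For the rivals,
$$\sigma(p)-\sigma(x)=\begin{cases}\alpha\bigl(\mathrm{cov}_S(x)-d(x)+\eta\bigr)&\text{if }x\in X_{12}-\{p\},\\ (1-\alpha)\bigl(\mathrm{cov}_S(x)-d(x)+k-\|S\|+\eta\bigr)&\text{if }x\in X_3.\end{cases}$$

A set $S$ as in Lemma 3.4(2) thus makes $p$ $\eta$-win. Conversely, suppose that $p$ $\eta$-wins $E(S)$. The rival $x_{1,1}$ has demand $k$, which forces $\|S\|\ge k$. The rival $x_{3,T+1}$ forces $\|S\|\le k$. With $\|S\|=k$, the displayed differences give $\mathrm{cov}_S(x)\ge d(x)$ for all $x\in X$. So Lemma 3.4(3) holds. ❑

**Theorem 3.10.** *In both winner models, CCDC is NP-hard for $n=3$ and every $\alpha$, and for $n=4$ and $\alpha=1$.*

**Proof.** Use the deleting version, with $v_4^a$ if $n=4$. The election is $F_\eta=E(Y)$, and the limit is $k$. Choose $U_p=\emptyset$ and
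$$\|U_x\|=\|Y\|-\mathrm{cov}_Y(x)-\mathrm{rk}(x)-k+d(x)+\eta\qquad(x\in X).$$
These numbers are nonnegative, because for each $i$ at least $\|X\|+k$ members of $Y$ have $y_i=0$. In $F_\eta$, candidate $p$ loses exactly to $Y$, and each rival $x$ has $\|Y\|-k+d(x)+\eta$ losses.

Suppose we delete a set $S$ as in Lemma 3.4(2). Then $\ell(x)=\ell(p)+\eta$ for every rival $x$. By Lemma 3.7, $p$ $\eta$-wins, and all other winners are rivals, whom $p$ defeats.

Conversely, suppose that $p$ $\eta$-wins $F_\eta-\Delta$, where $\|\Delta\|\le k$. Put $S=\Delta\cap Y$. Every remaining rival $x$ satisfies
$$\|Y\|-\|S\|+\eta\ \le\ \ell(x)\ \le\ \|Y\|-k+d(x)+\eta-\mathrm{cov}_S(x),$$
so $\mathrm{cov}_S(x)+k-\|S\|\le d(x)$. At least one of the $3k$ rivals with $t>T$ remains, and it forces $\|S\|=k$. Hence $\Delta=S$, all rivals remain, and Lemma 3.4(4) holds. ❑

### 3.4 Deleting Candidates with Two Voters

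The two-voter reduction passes through a problem on graphs.

**Name:** Nonnested Interdiction.
**Given:** A directed graph on the vertices $0,\dots,N$, $N\ge1$, in which every arc $(u,v)$ has $u<v$, and no two arcs $(u,v)$ and $(u',v')$ satisfy $u<u'<v'<v$. Each arc $e$ has an integer length $\lambda(e)$ and is marked *hard* or *soft*. Some $0$–$N$ path of length zero uses only hard arcs. A budget $q\ge0$ is also given. All numbers are in unary.
**Question:** Can at most $q$ soft arcs be removed so that no $0$–$N$ path of positive length remains?

**Lemma 3.11.** *Nonnested Interdiction is NP-hard.*

**Proof.** Take a Vertex Cover instance with vertices $1,\dots,\nu$, edges $e_1,\dots,e_\mu$, and bound $\kappa$, where $\mu\ge1$ and $1\le\kappa\le\nu$. Let $J=2\mu+1$. For each *row* $j\in\{0,\dots,J\}$, define vertex weights $\omega_j$ and a threshold $\theta_j$.

- In row $0$, all weights and the threshold are zero.
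- For odd $j$, all weights are $1$, and $\theta_j=\nu-\kappa$.
- For $j=2t>0$, the endpoints of $e_t$ have weight $\kappa+1$, the other vertices have weight $\kappa$, and $\theta_j=\kappa^2+1$.

Call a sequence $S_1,\dots,S_J$ of vertex sets *good* if consecutive sets are disjoint and $\omega_j(S_j)\ge\theta_j$ for all $j$.

A vertex cover of size $\kappa$ gives a good sequence: use the cover in the even rows and its complement in the odd rows. Conversely, in a good sequence the odd sets have at least $\nu-\kappa$ elements, so the even sets have at most $\kappa$. Since $(\kappa-1)(\kappa+1)<\kappa^2+1$, each $S_{2t}$ has exactly $\kappa$ elements and meets $e_t$. Consecutive sets are therefore complementary. So all even sets are equal, and this set is a vertex cover.

We next express the existence of a good sequence as an interdiction instance. The graph has a source, a sink, and a *junction* $(j,i)$ for each row $j$ and each $0\le i\le\nu$. A hard arc of length $\theta_j$ leads from the source to $(j,0)$. A hard arc of length zero leads from $(j,\nu)$ to the sink.

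For $i\ge1$, *cell* $(j,i)$ joins junction $(j,i-1)$ to junction $(j,i)$ by up to three internally disjoint *lanes*, each with three arcs.

- The *upper lane* is present if $j\ge2$. Its arcs have length zero, and only its last arc is soft.
- The *middle lane* is always present. Its arcs are hard and have lengths $-\omega_j(i)$, $0$, and $0$.
- The *lower lane* is present if $1\le j<J$. Its arcs have length zero, and only its first arc is soft.

For $1\le j<J$ and $1\le i\le\nu$, pair the soft arc in the lower lane of cell $(j,i)$ with the soft arc in the upper lane of cell $(j+1,i)$. Add a hard *connector* of length $\nu(\kappa+1)$ from the head of the former to the tail of the latter. Let $q=(J-1)\nu$, the number of pairs.

Arrange the vertices in levels, with the source at level $-1$, junction $(j,i)$ at level $3i$, and the sink at level $3\nu+1$. Every arc then joins consecutive levels. Number the vertices by level, within a level by row, and within a row in the order upper, middle, lower. A connector joins two lanes that are adjacent in this order, so no two arcs between the same levels cross. Hence no two arcs are nested. Row $0$ supplies the hard path of length zero.

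Suppose a good sequence exists. For each pair, remove the lower arc in cell $(j,i)$ if $i\in S_j$, and remove the upper arc in cell $(j+1,i)$ otherwise. Each connector has now lost its only entrance or its only exit. So every source–sink path stays within one row $j$. If $i\in S_j$, only the middle lane of cell $(j,i)$ is intact, because $i\notin S_{j-1}$ when $j\ge2$. A path in row $j\ge1$ therefore has length at most $\theta_j-\omega_j(S_j)\le0$.

Conversely, take a solution of the interdiction instance. Suppose both arcs of some pair remain. The path that uses them and their connector, and uses middle lanes elsewhere, has length at least $\nu(\kappa+1)-(\nu-1)(\kappa+1)>0$. So each pair loses an arc, and by the budget it loses exactly one.

Let $S_j$ be the set of all $i$ such that only the middle lane of cell $(j,i)$ is intact. Consecutive sets are disjoint, since each pair keeps one arc. Row $j$ contains a path of length $\theta_j-\omega_j(S_j)$, and this length is not positive. So the sequence is good. ❑

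Given an election $A$ and an integer $K$, call $\Delta\subseteq A$ a *$K$-trimming* if $w_{A-\Delta}(c)\le K$ for every $c\in A-\Delta$. Every superset of a $K$-trimming within $A$ is again one.

**Lemma 3.12.** *From an instance of Nonnested Interdiction one can compute, in polynomial time, an integer $k\ge1$ and a two-voter election $A$ with $\|A\|\ge k$ such that the following holds for $K=2k+3$. The instance is a yes-instance if and only if $A$ has a $K$-trimming of size at most $k$.*

**Proof.** Multiply all lengths by $q+1$. This preserves the answer and makes every positive path longer than $q$. Then put
$$\beta=1+\sum_e|\lambda(e)|,\qquad k=\beta N+q.$$
Create blocks $M_1,\dots,M_N$ of $2\beta$ candidates each. For an arc $e=(u,v)$, define its *window* and its *excess* by
$$W_e=M_{u+1}\cup\dots\cup M_v,\qquad \rho(e)=\beta(v-u)+\lambda(e)>0.$$
Note that $\|W_e\|\le2\beta N<K$. For each arc $e$, create two more sets of candidates:

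- a set $R_e$, of size $1$ if $e$ is soft and of size $k+1$ if $e$ is hard;
- a set $P_e$ of size $K+\rho(e)-\|W_e\|$.

Number the arcs in lexicographic order. Since no arcs are nested, both tails and heads are nondecreasing in this numbering.

The first voter lists $M_N>\dots>M_1$ and inserts $R_e>P_e$ in the gap just before $M_v$, for each $e=(u,v)$. The second voter lists $M_1>\dots>M_N$ and inserts $R_e>P_e$ in the gap just before $M_{u+1}$. Arcs in the same gap are listed by decreasing number in the first vote and by increasing number in the second. Within each set $M_t$, $R_e$, or $P_e$, the two voters use opposite orders.

The two voters now list all arcs in opposite orders, and likewise all blocks. Both rank the candidates of $e$ above $M_t$ exactly when $u<t\le v$, and they never both rank them below $M_t$. So the only defeats are those of $P_e$ by $R_e$ and those of $W_e$ by $R_e\cup P_e$. Members of $R_e$ have $K+\rho(e)$ wins, and all other candidates have fewer than $K$. Hence $\Delta$ is a $K$-trimming if and only if
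$$\|\Delta\cap(P_e\cup W_e)\|\ge\rho(e)\quad\text{for every arc }e\text{ with }R_e\not\subseteq\Delta.\tag{1}$$

Suppose that $\Delta$ satisfies (1) and $\|\Delta\|\le k$. Remove the arcs $e$ with $R_e\subseteq\Delta$; all of them are soft. Along any remaining $0$–$N$ path $\pi$, the sets $P_e\cup W_e$ are pairwise disjoint. So $\Delta$ has at least
$$\sum_{e\in\pi}\rho(e)=\beta N+\lambda(\pi)$$
members outside the sets $R_e$. Applied to the hard path of length zero, this shows that at most $q$ arcs were removed. Applied to any remaining path, it shows that $\lambda(\pi)\le q$, and hence that $\lambda(\pi)\le0$.

Conversely, suppose that removing at most $q$ soft arcs leaves no positive $0$–$N$ path. Add an arc $(N,0)$ of length zero to the remaining graph. The result has no positive cycle. Let $\varphi(v)$ be the maximum length of a walk ending at $v$, where the empty walk is allowed. Then $0\le\varphi(v)<\beta$, and $\varphi(v)-\varphi(u)\ge\lambda(u,v)$ on every remaining arc. The new arc and the hard path together give $\varphi(0)=\varphi(N)$.

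Let $\Delta$ contain the set $R_e$ of every removed arc, and $\beta+\varphi(t)-\varphi(t-1)$ members of each block $M_t$. This number lies between $0$ and $2\beta$, and $\|\Delta\|\le q+\beta N=k$. For every remaining arc $e=(u,v)$,
$$\|\Delta\cap W_e\|=\beta(v-u)+\varphi(v)-\varphi(u)\ge\rho(e).$$
So (1) holds. ❑

**Theorem 3.13.** *For $n=2$ and $\alpha<1$, CCDC is NP-hard in both winner models.*

**Proof.** Take $A$, $k$, and $K$ from Lemma 3.12, and let
$$F_\eta=A+(p\rhd I_{K+\eta}).$$
By Lemma 2.2, deleting a $K$-trimming of $A$ makes $p$ $\eta$-win. Conversely, if $p$ $\eta$-wins $F_\eta-\Delta$, then $w(p)\le K+\eta$, so $\Delta\cap A$ is a $K$-trimming. The theorem follows from Lemmas 3.11 and 3.12. ❑

### 3.5 Partition of Candidates

We have shown that CCDC is hard in three settings:

- **(I)** $n=2$ and $\alpha<1$;
- **(II)** $n=3$;
- **(III)** $n=4$ and $\alpha=1$.

In each setting, the reduction produces an integer $k\ge1$ and elections $F_0$ and $F_1$ with the following properties.

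**(D1)** If $p$ $\eta$-wins $F_\eta-\Delta$ and $\|\Delta\|\le k$, then the input is a yes-instance.

**(D2)** For a yes-instance, $p$ $\eta$-wins $F_\eta-\Delta$ for some $\Delta$ of size exactly $k$. In setting I, $p$ defeats some remaining candidate. In settings II and III, $p$ defeats all other winners.

In setting I, the exact size is obtained by enlarging the trimming within $A$.

**Lemma 3.14.** *Fix one of the three settings and a tie-handling rule. Given an $n$-voter election $F\ni p$ and $1\le k<\|F\|$, one can extend the $n$ lists in polynomial time to an election $F\cup\Gamma$, with a special candidate $r\in\Gamma$, such that the following holds.*

1. *Each member of $\Gamma$ has the same result against all members of $F$. Candidate $r$ ties with them in setting I and loses to them otherwise.*
2. *If $\Delta\subseteq F$ and $\|\Delta\|=k$, then nobody survives $\Gamma\cup\Delta$ under TE, and exactly $r$ survives under TP.*
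3. *Suppose a partition, with or without run-off, makes $p$ a winner. Let $C^*$ be the part not containing $p$. Then $C^*$ holds a first-stage election, no member of $F$ survives it, and $\|C^*\cap F\|\le k$.*

**Proof.** Let $\tau=0$ for TE and $\tau=1$ for TP. In each construction below, $\Gamma$ contains a candidate $h$ that outscores every member of $F$ in every election containing both.

This property gives most of part 3. If $p$ wins, then $h$ is not a finalist, so $h$ takes part in a first-stage election and does not survive. No member of $F$ survives that election, so it is $C^*$. Moreover, $p$ is a winner of an election $E'$ that contains all candidates outside $C^*$. This is the final in the case of PC, and $p$'s own part in the case of RPC.

It remains to give the constructions, to bound the size of $\Delta=C^*\cap F$, and to verify part 2.

*Setting I.* Use $(h\rhd F)+(r\rhd I_{k+\tau})$. Candidate $h$ has the stated property by Lemma 2.2. In $C^*$ it has $\|\Delta\|$ wins, and every candidate outside $\Delta\cup\{h\}$ has at most $k+\tau$. So $h$ would survive if $\|\Delta\|>k$. In part 2, $w(h)=k$, $w(r)=k+\tau$, and all other candidates have fewer than $k$ wins.

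*Setting II.* Let $s=k+1+\tau$ and $H=\mathrm{Cyc}(s+2,s+2,s)$. Let $h$ be the first member of $B_1$, and let $\Gamma=H\cup\{r\}$. The three lists are
$$h>r>H-\{h\}>F,\qquad H>F>r,\qquad F>r>H,$$
where each voter keeps its own order on $H$ and on $F$. Then $H$ defeats $F$, $F$ defeats $r$, $r$ defeats $H-\{h\}$, and $h$ defeats $r$. So $h$ defeats each member of $F$ and everyone whom that member defeats, which gives the stated property.

If $E'$ contained two members of $H$, one of them would have more than $\|E'\cap F\|$ wins there, while $p$ has at most $\|E'\cap F\|$. So $C^*$ misses at most one member of $H$. The numbers $s_i=\|B_i\cap C^*\|$ thus satisfy $s_3<\min(s_1,s_2)$.

Within $H\cap C^*$, candidate $h$ has $s_1+s_2-1$ wins, and the other members of $B_1$ have fewer. Members of $B_2$ have at most $s_2+s_3-1$, and members of $B_3$ have at most $s_3+s_1-1$. So $h$ outscores everyone in $C^*$ except possibly $r$.

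Since $h$ does not survive, $r\in C^*$ and $w(r)-w(h)\ge\tau$. On the other hand,
$$w(r)-w(h)=s_3-1-\|\Delta\|\le k+\tau-\|\Delta\|.$$
Hence $\|\Delta\|\le k$. In part 2 all of $H$ is present, so the same computation gives $w(r)-w(h)=\tau$.

*Setting III.* Let $s=k+\tau$ and $H=\mathrm{Cyc}(s,s+1,s+1,s+1)$. Let $h$ be the first member of $B_2$, and let $\Gamma=H\cup\{r\}$. The four lists are
$$r>H>F,\qquad H>F>r,\qquad H>F>r,\qquad F>r>H.$$
Then $H$ defeats $F$, $F$ defeats $r$, and $r$ ties with $H$. In any subelection, each member of $H$ has fewer losses than each member of $F$. This gives the property of $h$. It also shows that $E'$ contains no member of $H$, so $H\subseteq C^*$.

In $C^*$, candidate $h$ has $s$ losses, and all other members of $H\cup\Delta$ have more. If $r$ is present, it has $\|\Delta\|$ losses. Since $h$ does not survive, $r\in C^*$ and $\|\Delta\|\le s-\tau=k$. In part 2, $\ell(h)-\ell(r)=\tau$. ❑

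**Theorem 3.15.** *In settings I–III, all four partition problems are NP-hard in both winner models.*

**Proof.** We postpone one case: CCRPC-TP in setting I in the unique-winner model.

In all other cases, apply Lemma 3.14 to $F=F_{\eta'}$. Here $\eta'=\eta$ for PC, $\eta'=1$ for RPC-TE, and $\eta'=0$ for RPC-TP.

Suppose a partition succeeds, and let $\Delta=C^*\cap F$. By part 3 of the lemma, $\|\Delta\|\le k$, and $p$ $\eta'$-wins an election whose intersection with $F$ is $F-\Delta$. This election is the final for PC and $p$'s own part for RPC. By part 1, members of $\Gamma$ do not affect score differences within $F$. So $p$ $\eta'$-wins $F-\Delta$, and (D1) applies.

Conversely, take $\Delta$ from (D2), and let $C_1=\Gamma\cup\Delta$ and $C_2=F-\Delta$. Part 2 of the lemma determines the final.

- For PC-TE, it is $F-\Delta$, which $p$ $\eta$-wins.
- For PC-TP, it is $(F-\Delta)\cup\{r\}$. Candidate $r$ scores less than $p$, so $p$ $\eta$-wins.
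- For RPC-TE, it is $\{p\}$.
- For RPC-TP, it consists of $r$ and the winners of $F-\Delta$. In settings II and III, $p$ defeats all other finalists and is the unique winner. In setting I, all finalists are tied, so $p$ is a winner.

*The postponed case.* Take $A$, $k$, and $K=2k+3$ from Lemma 3.12, and put $s=2k+1$. We use the following two-voter elections:

- $A'$ is the sum of two copies of $A$;
- $L$ is a chain of $s+1$ candidates;
- each of $G$ and $G'$ is a sum of $K+s+2$ chains of $s+2$ candidates.

The reduction outputs
$$\Bigl(p\rhd\bigl(I_K+(r\rhd I_s)\bigr)\Bigr)+\bigl(h\rhd(A'+G)\bigr)+\bigl(L\rhd G'\bigr).$$

Suppose $A$ has a $K$-trimming of size at most $k$, and let $\Delta$ be the union of its two copies. Put
$$C_2=\{r,h\}\cup I_s\cup L\cup\Delta,$$
and let $C_1$ contain the rest. In $C_2$, candidate $h$ has at most $2k<s$ wins. So the winners are $r$ and the first member of $L$, with $s$ wins each.

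In $C_1$, candidate $p$ has $K$ wins, members of $A'$ have at most $K$, and members of $G\cup G'$ have at most $s+1<K$. The winners are thus $p$ and possibly some pairwise tied members of $A'$. The only defeat among the finalists is that of $r$ by $p$. So $p$ is the unique winner.

Conversely, suppose a partition with $p\in C_1$ makes $p$ the unique winner. We claim that nobody has more than $s$ wins in $C_2$, and that if somebody has $s$ wins there, then $\{r\}\cup I_s\subseteq C_2$.

The claim is trivial if $C_2$ is empty. Otherwise the final has at least two candidates, so $p$ must defeat some finalist $c$. By Lemma 2.2, $c$ is not a winner of $C_1$, so it maximizes $w$ in $C_2$. Since $c\in I_K\cup\{r\}\cup I_s$, it has at most $s$ wins. It has exactly $s$ only if $c=r$ and $I_s\subseteq C_2$. This proves the claim.

By the claim, no chain of $G$ or $G'$ lies entirely in $C_2$. So each of $G$ and $G'$ has at least $K+s+2$ members in $C_1$. Candidate $p$ wins $C_1$ with at most $K+s+1$ wins, so $h$ and all of $L$ lie in $C_2$.

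The first member of $L$ then has at least $s$ wins in $C_2$. By the claim, $\{r\}\cup I_s\subseteq C_2$, and so $w_{C_1}(p)\le K$. Hence $C_2$ meets each copy of $A$ in a $K$-trimming.

Finally, $h$ has at most $s$ wins in $C_2$, so $\|C_2\cap A'\|\le2k+1$. One of the two trimmings therefore has size at most $k$. ❑

### 3.6 Completing the Classification

**Proof of Theorem 3.1.** The hardness entries follow from Theorems 3.8, 3.9, 3.10, 3.13, and 3.15, together with Observation 2.1. Theorems 3.2 and 3.3 give the polynomial-time cases with $n\le2$.

The remaining cases concern CCAC$_{\rm u}$. For $\alpha\in\{0,1\}$, this problem is in P in both winner models and for any number of voters [FHHR08, Theorem 4.1]. For odd $n$ there are no ties, so the algorithm for $\alpha=0$ works for every $\alpha$. ❑

With two voters, a candidate's Borda score in any subelection $A$ is $\|A\|-1+w_A(c)-\ell_A(c)$. This is twice its Copeland$^{1/2}$ score, so the two-voter results carry over.

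**Corollary 3.16.** *For Borda elections with two voters, in both winner models, CCDC and the four constructive candidate-partition problems are NP-complete, while CCAC and CCAC$_{\rm u}$ are in P.*

## 4 Conclusions

The resistance of Llull's and Copeland's systems to constructive candidate control requires neither many voters nor intransitive preferences. Four linear orders suffice for every such resistance established in [FHHR08]. For Copeland's own system, two suffice for deletion and partition. Table 1 gives the exact boundary, assuming P ≠ NP.

These are worst-case results, and the reductions use many candidates and large budgets. Two questions remain. First, with two, three, or four voters, is adding or deleting candidates fixed-parameter tractable in the budget? Second, how well can the minimum number of deletions be approximated with two voters?
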